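# Sharp Tail Bounds for Cross-Validated High-Dimensional Huber Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the noise has only two moments, Lasso-constrained Huber regression attains the rate $\sqrt{s\log d/N}$ with a failure probability that is polynomially small in the dimension $d$. This guarantee needs a robustification parameter $\alpha$ and a radius $R$ that depend on unknown quantities. In practice, both are often chosen by cross-validating the squared error. We determine how much of the guarantee survives this step. The rate survives, but the worst-case failure probability rises to order $1/(s\log d)$. For an explicit class of grids, the error exceeds $z$ times the optimal rate with probability of order $1/(z^2s\log d)$ when $R$ is tuned. The order is $1/(z^4s\log d)$ when only $\alpha$ is tuned, even if least squares is a candidate. The upper bounds allow asymmetric and heteroscedastic noise and contain no factor depending on the grid size. Under a minimum-signal condition, they cover the estimator refitted on all the data. We also show that skewed noise can reduce the exponent four to two, and that the one-standard-error rule is not uniformly consistent.**

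***Index Terms*—Cross-validation, high-dimensional statistics, robust regression, Huber loss, heavy tails, deviation bounds.**

## I. Introduction

The Huber loss is a standard tool for sparse linear regression with heavy-tailed and asymmetric errors [2], [3]. When the noise has finite variance, its advantage over least squares lies in the confidence level. Both methods reach the minimax rate $\sqrt{s\log d/N}$ [4] with constant probability. Least squares exceeds this rate by a factor $z$ with probability as large as $z^{-2}$, whereas a calibrated Huber estimator fails with probability polynomially small in $d$. The same contrast is familiar from mean estimation [5].

Xia, Wei, and Zhao [1] recently studied Lasso-constrained Huber regression over a network. Their theory prescribes $\alpha$ and $R$ in terms of the unknown model. In their data analysis, the agents instead run five-fold cross-validation and average their squared validation errors by consensus. The squared loss, which was removed from the fitting step, thus returns in the selection step. We ask *with what confidence the tuned estimator still attains the optimal rate.*

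Existing guarantees for data-driven Huber regression concern other selection rules. These include Lepski's method [3], [6], calibration by an estimating equation [7], and risk estimation in the unregularized proportional regime [8]. Maillard [9] analyzed hold-out selection for the Huberized Lasso, with $\alpha$ fixed and with the Huber loss as the validation score.

For squared-error validation, general oracle inequalities appear in [10], [11], [12]. They mainly control the expected risk of estimators trained on subsamples. Chetverikov, Liao, and Chernozhukov [13] treated the refitted Lasso, up to a logarithmic factor, for noise that is a smooth transform of a Gaussian variable. It is well known that outliers can mislead cross-validation [14], [15], and Kwon, Lecué, and Lerasle [16] designed a median-of-means replacement with exponential confidence. We are not aware of published tail bounds, upper or lower, for sparse Huber regression tuned by ordinary cross-validation and then refitted.

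The main contributions of this paper are as follows. We write $w=s\log d$.

- We prove tail bounds for the cross-validated estimator under the noise assumption of [1], [2]. A covering bound for the two-parameter solution path removes the usual dependence on the number of candidates.
- We prove lower bounds for every noise law independent of a Gaussian design. In the worst case they match the upper bounds.
- We show that the better tail for tuning $\alpha$ alone can be lost under skewed noise, and that standard-error rules do not restore confidence.

Under the conditions stated below, the results can be summarized as follows.

| Choice of parameters | Worst-case probability of exceeding $z$ times the optimal rate |
|---|---|
| Calibrated $(\alpha,R)$ | $O(d^{-2})$ |
| Cross-validation of $\alpha$ only | $\asymp 1/(wz^4)$ |
| Cross-validation of $R$, or of $(\alpha,R)$ | $\asymp 1/(wz^2)$ |
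| Least squares at the ideal radius | $\asymp 1/z^2$ |
| One-standard-error rule for $R$ | $\asymp 1$ |

Section II sets up the problem, and Section III records baseline bounds. Sections IV and V give the upper and lower bounds. Section VI concludes. All proofs are in Appendix A.

*Notation.* $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the number of folds $K$ and on the constants $A,\beta$ of Assumption 1. We write $f\asymp g$ if $cg\le f\le Cg$.

## II. Background and Problem Setup

### A. Background

We observe $N$ i.i.d. copies $(x_j,y_j)$ of

$$y=x^\top\theta^\star+\varepsilon, \tag{1}$$

where $\theta^\star\in\mathbb R^d$ has support $\mathcal S$ of size $s\ge1$. Put $R^\star=\|\theta^\star\|_1$ and $\theta_{\min}=\min_{l\in\mathcal S}|\theta^\star_l|$.

**Definition 1.** For $\alpha\in(0,\infty]$, the Huber loss is $\ell_\alpha(u)=u^2/2$ if $|u|\le\alpha$, and $\ell_\alpha(u)=\alpha|u|-\alpha^2/2$ otherwise. Its derivative is denoted by $\psi_\alpha$.

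Fix a partition of the indices into $K\ge2$ folds $I_1,\dots,I_K$ of equal size. Let $T_k$ be the complement of $I_k$, and let $T_0=\{1,\dots,N\}$. For a candidate $h=(\alpha,R)$ and $0\le k\le K$, let

$$\hat\theta_k(h)\in\arg\min_{\|\theta\|_1\le R}\Big\{\mathcal L_{k,\alpha}(\theta)=\frac1{|T_k|}\sum_{j\in T_k}\ell_\alpha(y_j-x_j^\top\theta)\Big\} \tag{2}$$

be a minimizer chosen measurably from the data in $T_k$. Given a finite deterministic grid $\mathcal H$, cross-validation selects any minimizer $\hat h=(\hat\alpha,\hat R)\in\mathcal H$ of

$$\mathrm{CV}(h)=\frac1K\sum_{k=1}^K\mathrm{CV}_k(h),\qquad \mathrm{CV}_k(h)=\frac KN\sum_{j\in I_k}\big(y_j-x_j^\top\hat\theta_k(h)\big)^2. \tag{3}$$

We study the refitted estimator $\hat\theta^{\rm cv}=\hat\theta_0(\hat h)$ and the fold average $\bar\theta=K^{-1}\sum_{k\ge1}\hat\theta_k(\hat h)$. Over a connected network, averaging consensus converges to the pooled score (3). We treat (2) and (3) as computed exactly, so the results do not depend on the graph.

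### B. Problem setup

*a) Data generation:* We use the model class of [1], [2], without requiring $x$ to be centered.

**Assumption 1.**

(i) $\mathrm P(|u^\top x|\ge \tau)\le2e^{-\tau^2/A^2}$ for all unit vectors $u$ and all $\tau\ge0$, and $\Sigma=\mathrm E\,xx^\top\succeq\beta I$ with $\beta>0$.

(ii) $\mathrm E(\varepsilon\mid x)=0$ and $\mathrm E\big[\mathrm E(\varepsilon^2\mid x)^2\big]\le v^2$, where $v>0$.

*b) Candidates:* Define

$$w=s\log d,\qquad r_\star=\sqrt{\frac{vw}N},\qquad \alpha_-=\sqrt{\frac{vN}{w}},\qquad \alpha_+=\sqrt{\frac{vN}{\log d}} .$$

Here $r_\star$ is the target rate, and $\alpha_+$ has the order prescribed in [1]. At $\alpha_-$, the worst-case Huber bias, which is of order $v/\alpha$, reaches $r_\star$. Let $b(R)$ be the Euclidean distance from $\theta^\star$ to the $\ell_1$-ball of radius $R$.

**Definition 2.** A candidate is *regular* if $\alpha\ge\alpha_-$ and $R\le R^\star$. It is *calibrated* if, in addition, $\alpha\le\alpha_+$ and $b(R)\le r_\star$. A grid is regular if all its candidates are regular.

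A regular grid may contain least squares and arbitrarily small radii.

*c) Sample size:* Put $L=\log(3|\mathcal H|)$.

**Assumption 2.** $d\ge3$ and $C_0L^3w\le N\le d$, where $C_0$ is a sufficiently large constant.

Assumptions 1 and 2 hold throughout. We consider deviations between the statistical precision and the noise level:

$$t=zr_\star,\qquad C\le z\le c\sqrt{N/w}. \tag{4}$$

Each result holds for suitable constants in (4), always with $c\le1/2$. In particular, $t\le\sqrt v/2$.

### C. Theoretical roadmap

The following heuristic guides the proofs. A validation outlier of size $M$ changes the score of a fit with error $\Delta$ by about $M\|\Delta\|/N$, while the error itself costs about $\|\Delta\|^2$. An outlier of size $Nt$ can therefore make a fit with error $t$ win. The worst-case probability of such an outlier is of order $1/(wz^2)$.

A grid of radii contains such fits whatever the noise. If only $\alpha\ge\alpha_-$ varies, a second outlier of size $Nt/\sqrt w$ in the training data can create one. This costs a further factor $z^{-2}$. Section V shows that both mechanisms occur, and Section IV shows that nothing worse does.

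## III. Warm-Up: Fixed Parameters and Arbitrary Grids

The two baselines in this section use familiar ideas [2], [3], [5], [10]–[12]. We prove them in the form needed later.

**Proposition 1 (Fixed parameters).**

(a) *If $h$ is calibrated, then $\mathrm P(\|\hat\theta_0(h)-\theta^\star\|>Cr_\star)\le Cd^{-2}$.*

(b) *If $h=(\infty,R^\star)$, then $\mathrm P(\|\hat\theta_0(h)-\theta^\star\|>t)\le C/z^2$. If also $x\sim\mathcal N(0,I)$, $d\ge s^2$, and $\theta_{\min}\ge t$, then some admissible noise law gives $\mathrm P(\|\hat\theta_0(h)-\theta^\star\|\ge ct)\ge c/z^2$.*

**Proposition 2 (Arbitrary grids).** *If $\mathcal H$ contains a calibrated candidate, then*

$$\mathrm P\big(\|\bar\theta-\theta^\star\|>t\big)\le \frac{CL}{wz^2}.$$

The other candidates in Proposition 2 are unrestricted. Cross-validation with fold averaging thus attains the optimal rate with probability tending to one whenever $\log(3|\mathcal H|)=o(s\log d)$.

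## IV. Statistical Guarantees

On regular grids we can remove the factor $L$, treat the refitted estimator, and separate the roles of the two parameters.

**Theorem 1 (Upper bounds).** *Let $\mathcal H$ be regular and contain a calibrated candidate. Suppose that $\theta_{\min}\ge t$.*

(a) *We have*

$$\mathrm P\big(\|\hat\theta^{\rm cv}-\theta^\star\|>t\big)\le\frac{C}{wz^2}.$$

(b) *If every candidate satisfies $b(R)\le r_\star$, then*

$$\mathrm P\big(\|\hat\theta^{\rm cv}-\theta^\star\|>t\big)\le\frac{C}{wz^4}.$$

*Both bounds also hold for $\bar\theta$, with no condition on $\theta_{\min}$.*

Part (b) gives a fourth-power tail although the noise has only two moments, the score is not robust, and least squares may be selected. For constant $z$, the condition on $\theta_{\min}$ has the same order as the minimum-signal condition in [1, Theorem 2].

The proof rests on two facts. First, the distance between two fits is controlled by two scalar functionals, so the whole solution path has small metric entropy (Lemma 4). Second, the error of a fit is comparable to $b(R)$ plus a sublinear function of the gradient at $\theta^\star$ (Lemma 3). The full-sample gradient is the average of the $K$ training gradients, so accuracy passes from the folds to the refit.

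## V. Lower Bounds

### A. Sharpness of the two exponents

**Theorem 2 (Lower bounds).** *Let $x\sim\mathcal N(0,I)$. Let $\varepsilon$ be independent of $x$, with any law of mean zero and variance at most $v$. Let $\mathcal H$ be regular, and put $a=z\sqrt{Nv}=Nt/\sqrt w$.*

(a) *If some candidate has $\alpha\le\alpha_+$ and $t\le b(R)\le2t$, then*

$$\mathrm P\big(\|\hat\theta^{\rm cv}-\theta^\star\|\ge ct\big)\ \ge\ \mathrm P\big(b(\hat R)\ge ct\big)\ \ge\ cN\,\mathrm P(|\varepsilon|>CNt).$$

(b) *Suppose that $d\ge s^2$ and $\theta_{\min}\ge t$. If every candidate has $b(R)\le r_\star$ and some candidate has $a\le\alpha\le2a$, then*

$$\mathrm P\big(\|\hat\theta^{\rm cv}-\theta^\star\|\ge ct\big)\ \ge\ cN^2\,\mathrm P(|\varepsilon|>CNt)\,\mathrm P(a\le|\varepsilon|\le2a).$$

For example, take Student noise with three degrees of freedom, as in the experiments of [1]. For constant $z$, part (a) gives a failure probability of at least $cN^{-1/2}w^{-3/2}$. A calibrated candidate in the same grid fails with probability $O(d^{-2})$.

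Theorems 1 and 2 match on geometric grids. With $i$ ranging over the integers in $[0,\log_2N]$, let

$$\mathcal A=\{2^i\alpha_-\}_i\cup\{\infty\},\qquad \mathcal R=\big\{R\in[0,R^\star]:\ b(R)\in\{0\}\cup\{2^ir_\star\}_i\big\}.$$

The grids built from these sets have $L=O(\log\log N)$.

**Corollary 1.** *Let $x\sim\mathcal N(0,I)$, $d\ge s^2$, and $\theta_{\min}\ge Ct$. Taking the supremum over all noise satisfying Assumption 1(ii),*

$$\sup\ \mathrm P\big(\|\hat\theta^{\rm cv}-\theta^\star\|>zr_\star\big)\asymp\begin{cases}1/(wz^2),&\mathcal H=\{\alpha_-\}\times\mathcal R\ \text{ or }\ \mathcal A\times\mathcal R,\\[2pt] 1/(wz^4),&\mathcal H=\mathcal A\times\{R^\star\}.\end{cases}$$

Within this range of deviations, the worst-case squared error at confidence $1-\delta$ is therefore of order

$$\frac vN\Big(w+\frac1\delta\Big)\ \text{ if $R$ is tuned},\qquad \frac vN\Big(w+\sqrt{\frac w\delta}\Big)\ \text{ if only $\alpha$ is tuned}.$$

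For least squares at the ideal radius, it is of order $vw/(N\delta)$.

### B. Skewed noise

The restriction $\alpha\ge\alpha_-$ in Theorem 1(b) cannot be dropped. Below $\alpha_-$, the Huber bias can supply the inaccurate fit, and one outlier is again enough.

**Theorem 3.** *Let the coordinates of $x$ be independent, with the first $d-1$ standard Gaussian and the last a uniform random sign. Suppose that $d\notin\mathcal S$ and $\theta_{\min}\ge t$. Let $\mathcal H=\{\alpha_-/z,\ \alpha_-\}\times\{R^\star\}$. Then some noise satisfying Assumption 1(ii) gives*

$$\mathrm P\big(\|\hat\theta^{\rm cv}-\theta^\star\|\ge ct\big)\ge\frac{c}{wz^2}.$$

The example is equivalent to a model with an intercept column and independent skewed noise. An intercept and skewed residuals both appear in the data analysis of [1].

### C. Discussion of standard-error rules

Standard-error rules replace $\hat R$ by a smaller radius with a nearly minimal score. Since $b$ is nonincreasing, every such rule inherits the lower bound of Theorem 2(a).

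The usual version does much worse. It selects the smallest radius with $\mathrm{CV}(h)\le\mathrm{CV}(\hat h)+\mathrm{SE}$, where

$$\mathrm{SE}^2=\frac1{K(K-1)}\sum_{k=1}^K\big(\mathrm{CV}_k(\hat h)-\mathrm{CV}(\hat h)\big)^2.$$

**Proposition 3.** *Let $x\sim\mathcal N(0,I)$, $\|\theta^\star\|\ge\sqrt v$, and $\mathcal H=\{\alpha\}\times\mathcal R$ with $\alpha\in[\alpha_-,\alpha_+]$. For some independent symmetric noise of variance $v$, the one-standard-error rule selects a radius with $b(R)\ge c\sqrt v$ with probability at least $1/3$.*

On this event, every estimator in the selected ball has error at least $c\sqrt v$, however large $N$ is.

## VI. Conclusion

We have found the worst-case tail of sparse Huber regression tuned by squared-error cross-validation. The optimal rate is retained with probability $1-\Theta(1/(s\log d))$. The tail exponent is two when the radius is tuned and four when only $\alpha\ge\alpha_-$ is tuned. Applications that need higher confidence require a different selection step, such as that of [16].

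The sharp bounds concern regular grids and a fixed number of folds. For grids with $R>R^\star$ or $\alpha<\alpha_-$, our only upper bound is Proposition 2, which covers the fold average and not the refit.

## Appendix A. Proofs of Theoretical Results

The constant $C_0$ is fixed after all other constants. By Assumption 2, we may therefore take $d$, $w$, and $N/w$ to be as large as needed. We use standard net, Chernoff, and Bernstein bounds [17].

### A. Technical lemmas

Let $\sigma=\operatorname{sign}(\theta^\star)$, and define the cones

$$\mathcal D=\{u:\sigma^\top u+\|u_{\mathcal S^c}\|_1\le0\}\ \subset\ \mathcal K=\{u:\|u\|_1\le2\sqrt s\|u\|\}.$$

If $\|\theta\|_1\le R^\star$, then $\theta-\theta^\star\in\mathcal D$. Put $\|g\|_*=\sup\{|g^\top u|:u\in\mathcal K,\ \|u\|\le1\}$.

Let $\mathcal U$ be a union of symmetric $1/2$-nets of the unit spheres of all $s$-dimensional coordinate subspaces, with $\log|\mathcal U|\le Cw$. Sort the coordinates of a unit vector $u\in\mathcal K$ by magnitude into blocks of size $s$. The norms of the blocks sum to at most $\|u\|+\|u\|_1/\sqrt s\le3$, so $u\in6\operatorname{conv}\mathcal U$. Bounds on seminorms and bilinear forms thus pass from $\mathcal U$ to $\mathcal K$ at the cost of a constant factor.

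We write $\Delta_k(h)=\hat\theta_k(h)-\theta^\star$ and $e(h)=\max_{1\le k\le K}\|\Delta_k(h)\|$. Define

$$g_k(\alpha)=\frac1{|T_k|}\sum_{j\in T_k}\psi_\alpha(\varepsilon_j)x_j,\qquad D_k(\alpha)=\sup_{u\in\mathcal D,\ \|u\|\le1}g_k(\alpha)^\top u,$$

$$V_k(\alpha)=\frac{w}{N^2}\sum_{j\in T_k}\psi_\alpha(\varepsilon_j)^2,\qquad B_k(\alpha)=r_\star+\sqrt{V_k(\alpha)}.$$

Finally, set $\eta=\min(\beta,1)/(4L)$ and $r_1=\sqrt{vL}$.

The first lemma treats large noise values separately by the Cauchy–Schwarz inequality, an idea used for multiplier processes in [18].

**Lemma 1.** *Take $n$ observations, a level $\lambda>0$, and vectors $u_1,\dots,u_p$ of norm at most one. Put $\xi_{jl}=x_j^\top u_l$ and*

$$F=\max_l\frac1\lambda\Big|\sum_j\psi_\lambda(\varepsilon_j)\xi_{jl}\Big|,\qquad Q=\max_l\sum_j\mathbf 1\{|\varepsilon_j|>\lambda\}\,\xi_{jl}^2 .$$

(i) *For $\tau\ge0$, $\ \mathrm P\big(F+Q>C(nv/\lambda^2+\log 3p+\tau)\big)\le e^{-\tau}$.*

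(ii) $\mathrm E\max_l\big(\sum_j\varepsilon_j\xi_{jl}\big)^2\le Cnv\log3p$.

*Proof.* Assumption 1(ii) gives $\mathrm E[\varepsilon^2f(x)]\le v(\mathrm Ef^2)^{1/2}$ for every $f\ge0$.

Let $U=\psi_\lambda(\varepsilon)\xi/\lambda$ be one summand of $F$. Since $\mathrm E(\varepsilon\mid x)=0$ and $|\psi_\lambda(\varepsilon)-\varepsilon|\le\varepsilon^2/\lambda$, we have $|\mathrm EU|\le Cv/\lambda^2$. Also $U^2e^{|U|}\le\varepsilon^2\xi^2e^{|\xi|}/\lambda^2$. Hence $\mathrm Ee^{\pm U}\le1+Cv/\lambda^2$. Similarly, for small $c$,

$$\mathrm E\exp\big(c\mathbf 1\{|\varepsilon|>\lambda\}\xi^2\big)\le1+\mathrm E\big[\varepsilon^2e^{c\xi^2}\big]/\lambda^2\le1+Cv/\lambda^2.$$

Chernoff's bound and a union bound prove (i).

For (ii), take $\lambda^2=nv/\log3p$. By the Cauchy–Schwarz inequality,

$$\max_l\Big(\sum_j\varepsilon_j\xi_{jl}\Big)^2\le2\lambda^2F^2+2Q\sum_j\varepsilon_j^2 .$$

Part (i) gives $\mathrm EF^2\le C\log^23p$ and $\mathrm EQ\le C\log3p$. Moreover, $Q\le\max_l\xi_{jl}^2+Q^{(j)}$, where $Q^{(j)}\le Q$ omits observation $j$. Therefore

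$$\mathrm E[\varepsilon_j^2Q]\le v\big(\mathrm E\max_l\xi_{jl}^4\big)^{1/2}+v\,\mathrm EQ\le Cv\log3p.\qquad\square$$

**Lemma 2.** *There is a constant $C_1$ such that, for each $0\le k\le K$, the following hold with probability at least $1-Cd^{-2}$. Here $\hat\Sigma_k=|T_k|^{-1}\sum_{j\in T_k}x_jx_j^\top$.*

(a) *$|u^\top(\hat\Sigma_k-\Sigma)u'|\le\frac\eta2\|u\|\|u'\|$ for all $u,u'\in\mathcal K$.*

(b) *For all $\alpha\ge C_1\sqrt v/\eta$ and all $\Delta,u\in\mathcal K$ with $\|\Delta\|\le\eta\alpha/C_1$,*

$$\big|\langle\nabla\mathcal L_{k,\alpha}(\theta^\star+\Delta)+g_k(\alpha)-\Sigma\Delta,\ u\rangle\big|\le\eta\|\Delta\|\|u\|. \tag{5}$$

(c) *$\|g_k(\alpha_-)\|_*\le Cr_\star$, and $\|g_k(\alpha)-g_k(\alpha')\|_*^2\le C|V_k(\alpha)-V_k(\alpha')|$ for all $\alpha,\alpha'\ge\alpha_-$.*

(d) *$V_k(\alpha_+)\le Cr_\star^2$.*

*Proof.* Let $n=|T_k|\ge N/2$. Bernstein's inequality on $\mathcal U\times\mathcal U$ gives (a), because $C\sqrt{w/n}\le\eta/2$.

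For (b), put $\kappa=c_1\eta^2$ with $c_1$ small. For a fixed index set $J$ and $u\in\mathcal U$, we have $\mathrm E\exp(c\sum_{j\in J}(x_j^\top u)^2)\le2^{|J|}$. There are at most $(e/\kappa)^{\kappa n}$ sets with $|J|\le\kappa n$. With probability at least $1-d^{-2}$, all such sets and all $u\in\mathcal K$ therefore satisfy

$$\frac1n\sum_{j\in J}(x_j^\top u)^2\le C\Big(\kappa\log\frac e\kappa+\frac wn\Big)\|u\|^2\le\frac\eta2\|u\|^2. \tag{6}$$

For large $C_1$, Chernoff's bound shows that, with the same probability, at most $\kappa n/2$ indices have $|\varepsilon_j|>C_1\sqrt v/(2\eta)$. By (a), at most $Cn\|\Delta\|^2/\alpha^2\le\kappa n/2$ indices have $|x_j^\top\Delta|>\alpha/2$. Let $J$ be the union of these two sets. Now

$$\nabla\mathcal L_{k,\alpha}(\theta^\star+\Delta)+g_k(\alpha)=\frac1n\sum_{j\in T_k}\big[\psi_\alpha(\varepsilon_j)-\psi_\alpha(\varepsilon_j-x_j^\top\Delta)\big]x_j. \tag{7}$$

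The bracket always lies between $0$ and $x_j^\top\Delta$, and it equals $x_j^\top\Delta$ for $j\notin J$. So (5) follows from (a), (6), and the Cauchy–Schwarz inequality.

For (c), apply Lemma 1(i) to $\mathcal U$ with $\lambda=\alpha_-$ and $\tau=2\log d$. This gives $F+Q\le Cw$. The first claim follows because $\alpha_-w/N=r_\star$. For $\alpha'\ge\alpha\ge\alpha_-$, the function $\psi_{\alpha'}-\psi_\alpha$ vanishes on $[-\alpha_-,\alpha_-]$, and its square is at most $\psi_{\alpha'}^2-\psi_\alpha^2$. The Cauchy–Schwarz inequality and $Q\le Cw$ give the second claim.

For (d), the sum $\sum_j\psi_{\alpha_+}(\varepsilon_j)^2/\alpha_+^2$ has independent terms in $[0,1]$ and mean at most $\log d$. By Chernoff's bound, it is at most $C\log d$ with probability at least $1-d^{-2}$. $\square$

Let $\mathcal E_k$ be the event that (a)–(d) hold. It depends only on the data in $T_k$. The function $V_k(\alpha)$ is nondecreasing and $V_k(\alpha)/\alpha^2$ is nonincreasing. Hence, on $\mathcal E_k$,

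$$D_k(\alpha)\le\|g_k(\alpha)\|_*\le CB_k(\alpha)\le Cw\alpha/N\quad(\alpha\ge\alpha_-),\qquad B_k(\alpha_+)\le Cr_\star. \tag{8}$$

We also have, unconditionally, $\mathrm EB_k(\infty)^2\le4r_\star^2$.

The lower bound in the next lemma is a constrained analogue of Bellec's noise barrier [19].

**Lemma 3.** *On $\mathcal E_k$, every candidate with $R\le R^\star$ satisfies*

$$\|\Delta_k(h)\|\ge b(R),\qquad\|\Delta_k(h)\|\ge\min\{\theta_{\min},\ cD_k(\alpha)\}. \tag{9}$$

*If also $\alpha\ge C_1\sqrt v/\eta$ and $b(R)+D_k(\alpha)\le c\eta\alpha$, then*

$$\|\Delta_k(h)\|\le C\big(b(R)+D_k(\alpha)\big)\le\eta\alpha/C_1. \tag{10}$$

*In particular, (10) holds for every regular candidate with $b(R)\le r_1$.*

*Proof.* We drop the indices. The first bound in (9) follows from feasibility.

If $\|\Delta\|<\theta_{\min}$, then $\hat\theta$ has the signs $\sigma$ on $\mathcal S$. Every $u\in\mathcal D$ is then a feasible direction at $\hat\theta$, so $\langle\nabla\mathcal L(\hat\theta),u\rangle\ge0$. By (7) and Lemma 2(a),

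$$g^\top u\le\langle\nabla\mathcal L(\hat\theta)+g,u\rangle\le(\Delta^\top\hat\Sigma\Delta)^{1/2}(u^\top\hat\Sigma u)^{1/2}\le C\|\Delta\|\|u\|.$$

This proves the second bound in (9).

For (10), let $\theta^\circ$ be the projection of $\theta^\star$ onto the $\ell_1$-ball. It is a soft-thresholding of $\theta^\star$, so it is supported in $\mathcal S$ and $\sigma^\top\theta^\circ=R$. Hence $\theta-\theta^\circ\in\mathcal D$ for every feasible $\theta$.

Let $C_2\ge1$ be large, and take any finite $\rho$ with $C_2(b+D)<\rho\le\eta\alpha/C_1$. Such $\rho$ exist when the constant $c$ in the hypothesis is small. Suppose that $\|\Delta\|>\rho$. Choose $\theta'$ on the segment from $\theta^\circ$ to $\hat\theta$ with $\|\theta'-\theta^\star\|=\rho$. The convex loss is nonincreasing along this segment, and $\|\theta'-\theta^\circ\|\le2\rho$. By (5),

$$0\ge\langle\nabla\mathcal L(\theta'),\theta'-\theta^\circ\rangle\ge\beta\rho^2-C\rho b-2\rho D-2\eta\rho^2 .$$

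Since $\eta\le\beta/4$, the right side is positive for large $C_2$. This contradiction proves (10).

For the last claim, Assumption 2 gives $\eta\alpha_-\ge c\sqrt{C_0}\,r_1$, and (8) gives $D\le C\alpha/(C_0L^3)$. $\square$

**Lemma 4 (Entropy of the solution path).** *Let $\mathcal H$ be regular, and fix data in $T_k$ for which $\mathcal E_k$ holds. For $r>0$, put*

$$\mathcal T_k(r)=\{\Delta_k(h):\ h\in\mathcal H,\ b(R)\le r_1,\ \|\Delta_k(h)\|\le r\}.$$

*Let $Y$ be a random vector such that $\mathrm E\max_{l\le p}(Y^\top u_l)^2\le\varsigma^2\log(3p)\max_l\|u_l\|^2$ for every finite family $u_1,\dots,u_p$. Then, with an empty maximum read as zero,*

$$\mathrm E\max_{u\in\mathcal T_k(r)}(Y^\top u)^2\le C\varsigma^2r^2\log\big(2+B_k(\infty)/r\big).$$

*Proof.* Drop the index $k$. Write $B=B(\infty)$ and $q_\alpha(u)=\frac12u^\top\Sigma u-g(\alpha)^\top u$.

Let $\Delta,\Delta'\in\mathcal T(r)$ come from $(\alpha,R)$ and $(\alpha',R')$, with $R\le R'$. The first fit is feasible for the second problem. Optimality of the second fit and (5), applied with $u=\Delta$ and $u=\Delta'$, give

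$$\langle\Sigma\Delta'-g(\alpha'),\ \Delta-\Delta'\rangle\ge-2\eta r^2.$$

Expanding $q_{\alpha'}$ around $\Delta'$ and using Lemma 2(c), we obtain

$$\begin{aligned}\tfrac\beta2\|\Delta-\Delta'\|^2&\le q_{\alpha'}(\Delta)-q_{\alpha'}(\Delta')+2\eta r^2\\&\le|q_\alpha(\Delta)-q_{\alpha'}(\Delta')|+Cr|V(\alpha)-V(\alpha')|^{1/2}+2\eta r^2 .\end{aligned} \tag{11}$$

We have $|q_\alpha(\Delta)|\le C(r^2+Br)$ and $0\le V(\alpha)\le B^2$. For $\delta\in[\sqrt\eta,1]$, cut these two ranges into intervals of lengths $\delta^2r^2$ and $\delta^4r^2$, respectively. By (11), this divides $\mathcal T(r)$ into at most $C(2+B/r)^3\delta^{-6}$ sets of diameter at most $C\delta r$.

Choose one representative of each set for $\delta=2^{-i}$, $0\le i\le i_0$, where $\sqrt\eta\le2^{-i_0}<2\sqrt\eta$. Write each point of $\mathcal T(r)$ as a telescoping sum along its representatives, plus a remainder. The increments at level $i$ have norm at most $C2^{-i}r$, and there are at most $C(2+B/r)^6\,2^{12i}$ of them. There are at most $|\mathcal H|$ remainders, each of norm at most $C\sqrt\eta\,r$. Minkowski's inequality gives

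$$\Big(\mathrm E\max_{u\in\mathcal T(r)}(Y^\top u)^2\Big)^{1/2}\le C\varsigma r\Big[\sum_{i\ge0}2^{-i}\sqrt{i+\log(2+B/r)}+\sqrt{\eta L}\Big].$$

Since $\eta L\le1$, the claim follows. $\square$

### B. Proofs of the upper bounds

*a) Proposition 1:* Part (a) follows from (8) and (10). For least squares, the error is at most $CB_0(\infty)$ on $\mathcal E_0$, and Markov's inequality gives the upper bound in (b). The lower bound is proved after Lemma 5.

*b) A basic inequality:* Put

$$P_k(u)=\frac KN\sum_{j\in I_k}(x_j^\top u)^2,\qquad Y_k=\frac KN\sum_{j\in I_k}\varepsilon_jx_j .$$

Expanding the squares in (3) shows that $\hat h$ minimizes

$$\Phi(h)=\sum_{k=1}^K\big[P_k(\Delta_k(h))-2Y_k^\top\Delta_k(h)\big].$$

The fits $\Delta_k(h)$ are independent of the data in $I_k$. By Bernstein's inequality,

$$\tfrac\beta2\|\Delta_k(h)\|^2\le P_k(\Delta_k(h))\le C\|\Delta_k(h)\|^2\quad\text{for all }k\ge1,\ h\in\mathcal H, \tag{12}$$

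except with probability $2K|\mathcal H|e^{-cN}\le d^{-2}$. Let $\mathcal E$ be the intersection of (12) with $\mathcal E_0,\dots,\mathcal E_K$. In the range (4),

$$\mathrm P(\mathcal E^c)\le Cd^{-2}\le CN^{-2}\le C/(wz^4).$$

It therefore suffices to work on $\mathcal E$.

Let $h_0$ be a calibrated candidate, so that $e(h_0)\le Cr_\star$ on $\mathcal E$. From $\Phi(\hat h)\le\Phi(h_0)$ and (12),

$$\tfrac\beta2e(\hat h)^2\le Cr_\star^2+2\sum_{k\ge1}\big(|Y_k^\top\Delta_k(\hat h)|+|Y_k^\top\Delta_k(h_0)|\big).$$

Thus, if $e(\hat h)\ge C_3r_\star$ with $C_3$ large, there are $k\ge1$ and $h\in\{\hat h,h_0\}$ such that

$$\|\Delta_k(h)\|\le e(\hat h)\quad\text{and}\quad|Y_k^\top\Delta_k(h)|\ge c\,e(\hat h)^2. \tag{13}$$

By Lemma 1(ii), conditionally on the data in $T_k$, the vector $Y_k$ satisfies the hypothesis of Lemma 4 with $\varsigma^2=Cv/N$.

*c) Proposition 2:* Let $Z_k=\max_h|Y_k^\top\Delta_k(h)|/\|\Delta_k(h)\|$, with $0/0=0$. Then $\mathrm EZ_k^2\le CvL/N$, and (13) implies $\max_kZ_k\ge c\,e(\hat h)$. Hence

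$$\mathrm P\big(\mathcal E,\ e(\hat h)>r\big)\le\frac{CvL}{Nr^2}\qquad\text{for all }r\ge C_3r_\star. \tag{14}$$

The result follows because $\|\bar\theta-\theta^\star\|\le e(\hat h)$ and $v/(Nt^2)=1/(wz^2)$. $\square$

*d) Theorem 1:* We first bound $e(\hat h)$, which proves the claims for $\bar\theta$.

For part (a), (14) gives $\mathrm P(\mathcal E,\ e(\hat h)>r_1)\le C/N\le C/(wz^2)$. Now suppose that $t<e(\hat h)\le r_1$. Then $b(\hat R)\le r_1$. Choose $r=2^it$, $i\ge1$, with $r/2<e(\hat h)\le r$. By (13), some $k$ satisfies

$$\max_{u\in\mathcal T_k(r)}|Y_k^\top u|\ge cr^2.$$

By Lemma 4 and Markov's inequality, the probability that this happens on $\mathcal E_k$ is at most

$$\frac{Cv}{Nr^2}\,\mathrm E\log\big(2+B_k(\infty)/r_\star\big)\le\frac{Cv}{Nr^2}.$$

Summing over $k$ and $i$ gives $C/(wz^2)$.

For part (b), (8) and (10) show that all the errors $\Delta_k(h)$ lie in $\mathcal T_k(CB_k(\infty))$ on $\mathcal E_k$. The radius of this set depends only on the data in $T_k$. Lemma 4 therefore gives

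$$\mathrm E\Big[\mathbf 1_{\mathcal E_k}\max_h\big(Y_k^\top\Delta_k(h)\big)^2\Big]\le\frac{Cv}N\,\mathrm EB_k(\infty)^2\le\frac{Cr_\star^4}{w}.$$

By (13) and Markov's inequality, $\mathrm P(\mathcal E,\ e(\hat h)>t)\le Cr_\star^4/(wt^4)=C/(wz^4)$.

It remains to treat the refit. Suppose that $\mathcal E$ holds and $e(\hat h)<\min(\theta_{\min},r_1)$. By (9), $b(\hat R)\le e(\hat h)$ and $D_k(\hat\alpha)\le Ce(\hat h)$ for all $k\ge1$. The folds have equal size, so $g_0=K^{-1}\sum_{k\ge1}g_k$, and hence

$$D_0(\hat\alpha)\le\frac1K\sum_{k\ge1}D_k(\hat\alpha)\le Ce(\hat h).$$

Now (10) gives $\|\hat\theta^{\rm cv}-\theta^\star\|\le C'e(\hat h)$ for a constant $C'>1$. Applying the preceding bounds at $t/C'$ completes the proof. $\square$

### C. Proofs of Theorem 2 and Corollary 1

In this subsection $x\sim\mathcal N(0,I)$ is independent of $\varepsilon$, and we condition on the noise vector. Call this vector *spiked* if, after at most two designated entries (the spikes) are deleted, the remaining squares sum to at most $4Nv$.

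For every spiked vector, $\mathcal E$ has conditional probability at least $1-Cd^{-2}\ge0.999$. Indeed, the proof of (12) is unchanged, and the noise entered the proof of Lemma 2 in only three places.

- At most $2+16N\eta^2/C_1^2\le\kappa n/2$ entries exceed $C_1\sqrt v/(2\eta)$ in magnitude.
- For $\lambda=\alpha_-$, the quantity $F$ is a maximum over $\mathcal U$ of absolute values of centered Gaussians with variance at most $4w+2$. Likewise, $Q$ is a maximum of $\chi^2$ variables with at most $4w+2$ degrees of freedom. Thus $F+Q\le Cw$ with probability at least $1-d^{-2}$.
- We have $\sum_j\psi_{\alpha_+}(\varepsilon_j)^2\le4Nv+2\alpha_+^2\le6Nv$.

**Lemma 5 (A training outlier).** *Let $d\ge s^2$, and fix a spiked vector with a spike in $T_k$. Let $\varepsilon_i$ be the spike of largest magnitude in $T_k$. With conditional probability at least $0.999$,*

$$D_k(\alpha)\ge\frac{\mu\sqrt w}{8N}\quad\text{for all }\alpha\text{ such that }\mu:=\min(\alpha,|\varepsilon_i|)\ge2\sqrt{Nv}.$$

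*Proof.* Let $x'=\operatorname{sign}(\varepsilon_i)x_i$. Define a vector equal to $-\sigma$ on $\mathcal S$, equal to $\operatorname{sign}(x'_l)$ on the $s$ coordinates outside $\mathcal S$ with the largest $|x'_l|$, and zero elsewhere. Dividing it by $\sqrt{2s}$ gives a unit vector $u\in\mathcal D$.

The number of $l\notin\mathcal S$ with $|x'_l|>\frac12\sqrt{\log d}$ is binomial, with mean at least $d^{3/4}$ for large $d$. It exceeds $\sqrt d\ge s$ with probability tending to one. The contribution of $\mathcal S$ to $x'^\top u$ is $\mathcal N(0,1/2)$. Hence $x'^\top u\ge\sqrt w/4$ with probability tending to one as $d\to\infty$.

The vector $u$ is independent of the other covariates, and $\psi_\alpha$ does not change the non-spike entries when $\alpha\ge2\sqrt{Nv}$. Let $i'$ index the other spike in $T_k$, if there is one. Then

$$|T_k|\,g_k(\alpha)^\top u\ge\mu\big(x'^\top u-|x_{i'}^\top u|-|\zeta|\big),\qquad \zeta=\frac1{2\sqrt{Nv}}\sum_{j\in T_k\setminus\{i,i'\}}\varepsilon_jx_j^\top u .$$

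Both $x_{i'}^\top u$ and $\zeta$ are centered Gaussians of variance at most one, and neither depends on $\alpha$. For large $d$, the right side is at least $\mu\sqrt w/8$ with the stated probability. $\square$

To finish Proposition 1(b), let $\varepsilon$ be symmetric, with $|\varepsilon|=a$ with probability $1/(Nz^2)$ and $\varepsilon=0$ otherwise. Exactly one entry is nonzero with probability at least $1/(2z^2)$. In that case Lemma 5 gives $D_0(\infty)\ge t/8$, and (9) applies.

**Lemma 6 (A validation outlier).** *For all $c_4,C_4>0$ there are $C_5\ge2$ and $\gamma\in(0,1)$ with the following property. Let $\mathcal H$ be regular. Fix a spiked vector such that, for some $j\in I_1$,*

$$|\varepsilon_j|>C_5Nt\quad\text{and}\quad\sum_{i\ne j}\varepsilon_i^2\le5a^2.$$

*Suppose that a fixed $h_1\in\mathcal H$ satisfies $\|\Delta_1(h_1)\|\ge c_4t$ and $e(h_1)\le C_4t$ with conditional probability at least $0.99$. Then, with conditional probability at least $0.1$, the event $\mathcal E$ holds and $\|\Delta_1(\hat h)\|>\gamma t$.*

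*Proof.* Given the noise, $Y_k\sim\mathcal N(0,\varsigma_k^2I)$, where $\varsigma_1\ge C_5t$ and $\varsigma_k\le Ca/N$ for $k\ge2$. The vector $Y_1$ is independent of all the fits $\Delta_1(h)$. We use three events.

First, with probability at least $0.99$, we have $\|Y_k\|_*\le C\sqrt w\,a/N=Ct$ for all $k\ge2$. On $\mathcal E$, the folds $k\ge2$ then contribute at least $-Ct^2$ to $\Phi(h)$ for every $h$, and at most $Ct^2$ to $\Phi(h_1)$.

Second, $Y_1^\top\Delta_1(h_1)\ge\varsigma_1\|\Delta_1(h_1)\|$ with probability at least $0.15$. Together with the first event, this gives

$$\Phi(h_1)\le Ct^2-2c_4\varsigma_1t .$$

Third, $B_1(\infty)\le r_\star+\sqrt5\,t\le4t$. By Lemma 4 and Markov's inequality, on $\mathcal E_1$ and outside an event of probability $0.01$,

$$\max_{u\in\mathcal T_1(\gamma t)}|Y_1^\top u|\le C\varsigma_1\gamma t\sqrt{\log(2+4/\gamma)}\le c_4\varsigma_1t/2,$$

where the last step holds for small $\gamma$. Any candidate with $\|\Delta_1(h)\|\le\gamma t$ has $b(R)\le r_1$, so its error lies in $\mathcal T_1(\gamma t)$. Its score therefore satisfies

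$$\Phi(h)\ge-Ct^2-c_4\varsigma_1t.$$

For large $C_5$, this exceeds $\Phi(h_1)$, so no such candidate is selected. All the events used hold together with probability at least $0.15-0.04>0.1$. $\square$

*Proof of Theorem 2(a).* For $j\in I_1$, consider the event

$$\Big\{|\varepsilon_j|>C_5Nt,\ \ \sum_{i\ne j}\varepsilon_i^2\le4Nv\Big\}.$$

These $N/K$ events are disjoint. By independence and Markov's inequality, each has probability at least $\frac34\mathrm P(|\varepsilon|>C_5Nt)$.

Fix a noise vector in one of them, and let $h_1$ be the candidate in the statement. On $\mathcal E$, (8)–(10) give $\|\Delta_1(h_1)\|\ge t$ and $e(h_1)\le Ct$. Lemma 6 then yields $\|\Delta_1(\hat h)\|>\gamma t$ with conditional probability at least $0.1$.

The set $T_1$ contains no spike, so $B_1(\infty)\le3r_\star$. By (10), either $b(\hat R)>r_1$ or $\gamma t\le C(b(\hat R)+r_\star)$. For large $z$, both cases give $b(\hat R)\ge ct$. $\square$

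*Proof of Theorem 2(b).* For $j\in I_1$ and $j'\in I_2$, consider the event

$$\Big\{|\varepsilon_j|>C_5Nt,\ \ a\le|\varepsilon_{j'}|\le2a,\ \ \sum_{i\ne j,j'}\varepsilon_i^2\le4Nv\Big\}.$$

These $(N/K)^2$ events are disjoint. Each has probability at least $\frac34\mathrm P(|\varepsilon|>C_5Nt)\,\mathrm P(a\le|\varepsilon|\le2a)$.

Fix a noise vector in one of them, and let $h_1$ be a candidate with $\alpha_1\in[a,2a]$. Lemma 5 for $T_1$ gives $D_1(\alpha_1)\ge t/8$, so $\|\Delta_1(h_1)\|\ge ct$ by (9). Also $B_k(\alpha_1)\le Ct$ for every $k$, so $e(h_1)\le Ct$ by (10).

By Lemma 6 and (10), with conditional probability at least $0.1$,

$$\gamma t<\|\Delta_1(\hat h)\|\le CB_1(\hat\alpha)\le C\big(r_\star+\sqrt w\,\hat\alpha/N\big).$$

For large $z$, this forces $\hat\alpha\ge ca\ge2\sqrt{Nv}$. Lemma 5 for $T_0$ holds for all such $\alpha$ simultaneously, so $D_0(\hat\alpha)\ge ct$. By (9), $\|\hat\theta^{\rm cv}-\theta^\star\|\ge ct$ with conditional probability at least $0.09$. $\square$

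*Proof of Corollary 1.* The three grids are regular and contain $(\alpha_-,R^\star)$, so Theorem 1 gives the upper bounds. They also contain the candidates required by the corresponding parts of Theorem 2.

Put $M=2C_5Nt$. Let $\varepsilon$ be symmetric, with

$$\mathrm P(|\varepsilon|=M)=\frac v{2M^2},\qquad\mathrm P(|\varepsilon|=a)=\frac v{2a^2},$$

and $\varepsilon=0$ otherwise. Its variance is $v$, and the bounds of Theorem 2 become $c/(wz^2)$ and $c/(wz^4)$. Rescaling $z$ by a constant gives the result. $\square$

### D. Proofs of Theorem 3 and Proposition 3

*Proof of Theorem 3.* Take the noise to be the last coordinate of $x$ times an independent variable specified below. Multiplying an observation $(x,y)$ by this sign changes neither (2) nor (3). We may thus assume that the last coordinate of $x$ equals one and that $\varepsilon$ is independent of $x$.

Put $\alpha_1=\alpha_-/z=v/t$, $h_1=(\alpha_1,R^\star)$, and $h_0=(\alpha_-,R^\star)$. Define

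$$q=\frac{t^2}{8v},\qquad\xi=2\alpha_1(\chi-q),\quad\chi\sim\mathrm{Bernoulli}(q),\qquad M=C_6Nt,\qquad p=\frac v{2M^2}.$$

Let $\varepsilon=\pm M$ with probability $p/2$ each, and $\varepsilon=\xi$ otherwise. Then $\mathrm E\varepsilon=0$ and $\mathrm E\varepsilon^2\le v$, while

$$\mathrm E\psi_{\alpha_1}(\xi)=-\alpha_1q(1-2q)\le-t/16 .$$

Lemma 1(i) with $\lambda=\alpha_1$ gives $\|g_k(\alpha_1)\|_*\le C(v/\alpha_1+\alpha_1w/N)\le Ct$. The conditions for (10) hold because $t\le c\sqrt v$ and $\eta$ is now a constant. Outside an event of unconditional probability $Cd^{-2}$, we therefore have $\mathcal E$, $e(h_1)\le Ct$, and $e(h_0)\le Cr_\star$.

With probability at least $Np/(2K)\ge c/(wz^2)$, exactly one noise value is of the type $\pm M$, and its index $j$ lies in $I_1$. Condition on this event and on $j$. We use three facts.

- The vector $u=-(0,\dots,0,1)^\top-\sigma/s$ lies in $\mathcal D$ and has norm at most $\sqrt2$. The variable $g_k(\alpha_1)^\top u$ has mean at least $t/20$ and variance at most $Cv/N=Ct^2/(wz^2)$. So $D_k(\alpha_1)\ge ct$ for $k=0,1$, with probability at least $1-C/(wz^2)$.
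- Let $Y_k'$ be $Y_k$ with observation $j$ omitted. By Chebyshev's inequality, $|Y_k'^\top\Delta_k(h)|\le t\|\Delta_k(h)\|$ for both candidates and all $k\ge1$, with probability at least $1-C/(wz^2)$.
- The vector $x'=\operatorname{sign}(\varepsilon_j)x_j$ is independent of the data in $T_1$. It consists of independent Gaussian coordinates and one random sign. Hence $x'^\top\Delta_1(h_1)\ge\|\Delta_1(h_1)\|$ with probability at least $0.075$, and $|x'^\top\Delta_1(h_0)|\le10\|\Delta_1(h_0)\|$ with probability at least $0.99$.

These facts hold together with conditional probability at least $0.05$. Outside the exceptional event above, (9) then gives $\|\Delta_k(h_1)\|\ge ct$ for $k=0,1$, and

$$\Phi(h_1)\le Ct^2-cC_6t^2,\qquad\Phi(h_0)\ge-Ct^2-CC_6t^2/z ,$$

with $c,C$ independent of $C_6$. For large $C_6$ and $z$, cross-validation selects $h_1$, and the refit has error at least $ct$.

The overall probability is at least $c/(wz^2)-Cd^{-2}$. The second term is negligible because $wz^2\le N\le d$. $\square$

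*Proof of Proposition 3.* Let $\varepsilon=\pm\sqrt{Nv}$ with probability $1/(2N)$ each, and $\varepsilon=0$ otherwise. Exactly one entry is nonzero with probability $(1-1/N)^{N-1}>0.36$. Condition on such a noise vector, and label the folds so that this entry lies in $I_1$.

Then $Y_k=0$ for $k\ge2$. With conditional probability at least $0.99$, the event $\mathcal E$ holds and $\|Y_1\|_*\le Cr_\star$. By (13), $e(\hat h)\le Cr_\star$, so

$$\big|\mathrm{CV}_k(\hat h)-Kv\,\mathbf 1\{k=1\}\big|\le Cr_\star^2\qquad\text{for all }k\ge1.$$

It follows that $\mathrm{CV}(\hat h)+\mathrm{SE}\ge2v-Cr_\star^2\ge3v/2$.

By (8) and (10), every candidate with $b(R)\le c'\sqrt v$ satisfies $\mathrm{CV}(h)\le v+C(b(R)^2+r_\star^2)\le3v/2$ when $c'$ is small. The grid contains such a candidate with $b(R)\ge c'\sqrt v/2$. The rule selects its radius or a smaller one. $\square$
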